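\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ch}{\mathrm{ch}}

\begin{document}

\title{\LARGE Distributed Identification and Tracking with Binary Sensors: Exact Network Limits for Scalar Unknowns and Constant-Gap Bounds for Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best accuracy attainable by a network of binary sensors with tunable thresholds is studied for linear stochastic systems whose signals need not be bounded. For a scalar coefficient, with the graphs and regressors known in advance, the answer is exact. Without noise, the minimax error on the unit interval is $1/(2Z)$, where $Z$ counts the chains in the causal order of the measurements. With noise of bounded conditional density and one bounded moment, on uniformly connected networks, a truncated count gives the optimal almost sure error up to a subexponential factor. On a fixed strongly connected digraph the chain count grows like $\rho^k$ for an explicit number $\rho$. A scalar stochastic system with known pole $a$ can be tracked if $|a|<\rho$, under moment conditions only, and cannot be tracked from a continuously distributed initial state if $|a|>\rho$. Here $\rho=N+1$ for $N$ fully connected agents, while $\rho<4.57$ for every ring. For a coefficient in $[0,1]^l$ and exogenous regressors, a recursively defined norm replaces the count and bounds the error of every algorithm from below. A randomized algorithm that uses a noise bound, but no knowledge of the network, comes within $O(\log(l+1))$ bits per step of this lower bound, apart from a polynomial factor. The gap does not depend on the number of agents, the graphs or the regressors.
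\end{abstract}

\section{Introduction}

A binary sensor reports only whether a signal lies below a threshold. Identification from such data has been studied systematically since \cite{WZY}. When the sensors form a network and their thresholds are tunable, communication serves two purposes. It carries the data to the agents, and it tells each agent where to put its next threshold.

Fu, Chen and Zhao \cite{FCZ} formulated the distributed identification problem for such networks and proved strong consistency of a stochastic approximation algorithm. They assumed bounded regressors and asked whether this assumption can be relaxed. When the signals grow, as they do in unstable systems, the noise may cease to be the main obstacle. A comparison is useful only if its threshold falls among the values that are still possible, and an agent must choose the threshold without the latest bits of distant agents. In this paper we ask how fast any algorithm can learn under this constraint, and how the answer depends on the network.

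Several lines of work are related. Convergence under non-persistent excitation is proved in \cite{ZZG} for one sensor with bounded regressors, and a network with a fixed threshold and tampered bits is treated in \cite{GZ}. Centralized threshold adaptation gives exponentially decaying errors in sparse recovery \cite{BFNPW} and is used for set membership state estimation in \cite{CGV}. A decentralized bisection scheme is shown to converge in \cite{TSH}. Data-rate theorems \cite{TM,NE,KPRS} give exact limits for unstable systems, but their encoders read the analog signal, and a constant delay does not change the limit \cite{KPRS}. For $N$ one-bit sensors, counting bits yields only the bound $2^N$. The closest exact results come from search theory: $N$ simultaneous comparisons divide an interval into $N+1$ parts \cite{Snir}, and a single searcher with delayed answers obeys a Fibonacci-type recurrence \cite{ABS}. To our knowledge, the limit has not been determined for a general network.

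The contributions are as follows. First, for any dimension, any time-varying digraph and any exogenous regressors, we construct a norm that bounds the error of every distributed algorithm from below. A randomized cutting algorithm that uses a noise bound attains the same norm, up to a polynomial factor, with one weight changed to a number that depends only on the dimension (Theorem \ref{T1}). Second, when the unknown is scalar or each regressor excites one coordinate, and the graphs and regressors are known in advance, the lower bound is attained. This holds exactly without noise, and up to a subexponential factor with noise of bounded moment on uniformly connected networks (Theorem \ref{T2}). Third, we find the critical value of the pole for tracking a scalar stochastic system over a fixed strongly connected digraph (Theorem \ref{T3}). In the presence of noise, the identification results concern exponential rates. They do not give the polynomial rates that arise with bounded regressors.

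Section II describes the problem and the algorithm. Section III lists the assumptions and defines the quantities in the bounds. Identification is treated in Section IV and tracking in Section V. Section VI gives examples and Section VII concludes. One classical lemma is recalled in the Appendix.

\begin{table}[htbp]
\caption{Notations}
\centering
\begin{tabular}{l|p{9cm}}
\hline
$\|x\|_1,\|x\|_2,\|x\|_\infty$ & Standard vector norms\\ \hline
$\|X\|_{L^p}$ & $(\E|X|^p)^{1/p}$ for a random variable $X$\\ \hline
$x^j$, $\mathbf{e}_j$ & $j$-th entry of a vector $x$, $j$-th coordinate vector\\ \hline
$t_+$ & $\max\{t,0\}$\\ \hline
$\lambda(K)$ & Spectral radius of a matrix $K$\\ \hline
$c,C$ & Positive constants that do not depend on time\\ \hline
$0/0$, $t/0$ for $t>0$ & Read as $0$ and $\infty$, respectively\\ \hline
\end{tabular}
\end{table}

\section{Problem Formulation and Distributed Cutting Algorithm}

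The agents $\mathcal{V}=\{1,\dots,N\}$ communicate over a deterministic sequence of digraphs $(\mathcal{V},\mathcal{E}(k))$, $k\ge0$, each containing all self-loops. Put $N_i(k)=\{j:(j,i)\in\mathcal{E}(k)\}$. As in \cite{FCZ}, the system and sensor of agent $i$ are
\begin{equation}\label{model}
y_{i,k+1}=\phi_{i,k}^T\theta^*+d_{i,k+1},\qquad z_{i,k+1}=\mathbb{I}_{[y_{i,k+1}<c_{i,k}]},
\end{equation}
with $\theta^*\in\R^l$ unknown. At time $k$ agent $i$ sees $\phi_{i,k}$, chooses $c_{i,k}$ and reads $z_{i,k+1}$. It then receives messages of unrestricted size from the agents in $N_i(k)$.

We call a pair $v=(i,k)$ a \emph{slot}, and write $k(v)=k$, $\phi_v=\phi_{i,k}$, $c_v=c_{i,k}$, $d_v=d_{i,k+1}$ and $z_v=z_{i,k+1}$. Write $(j,m)\prec(i,k)$ if $m<k$ and there are agents $j=i_m,\dots,i_k=i$ with $(i_t,i_{t+1})\in\mathcal{E}(t)$ for $m\le t<k$. This is a strict partial order, and $u\prec v$ means that the bit of $u$ can reach $v$ in time to be used. A \emph{chain} is a totally ordered set of slots. For a finite set $\cA$ of slots, $\ch(\cA)$ is the number of chains in $\cA$, including the empty one.

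A \emph{distributed algorithm} gives each slot $v$ an estimate $\theta_v$ and a threshold $c_v$. Both are measurable functions of $(\phi_u,z_u)_{u\prec v}$ and of a random seed shared by the agents, and $c_v$ may also depend on $\phi_v$. The seed is independent of the unknown, the regressors and the noises. This class contains every message-passing scheme on the given graphs, including that of \cite{FCZ}.

For a vector coefficient in $\Theta=[0,1]^l$ we use the following \emph{cutting algorithm}. Let $0\le\Delta_0\le\Delta_1\le\cdots$ be tolerances, and let the $U_{i,k}$ be independent and uniform on $[0,1]$. Starting from $B_{i,0}=\Theta$, set
\begin{align}
c_{i,k}&=(1-U_{i,k})\min_{\theta\in B_{i,k}}\phi_{i,k}^T\theta+U_{i,k}\max_{\theta\in B_{i,k}}\phi_{i,k}^T\theta,\label{a1}\\
H_{i,k}&=\{\theta:(2z_{i,k+1}-1)(\phi_{i,k}^T\theta-c_{i,k})\le\Delta_k\},\label{a2}\\
B_{i,k+1}&=\bigcap_{j\in N_i(k)}(B_{j,k}\cap H_{j,k}).\label{a3}
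\end{align}
The estimate $\theta_{i,k}$ is the point of $B_{i,k}$ nearest to the origin. If $B_{i,k}$ is empty, the threshold and the estimate are set to zero.

\begin{remark}
We have $B_v=\Theta\cap\bigcap_{u\prec v}H_u$. On the event
\[
\Omega=\{|d_u|\le\Delta_{k(u)}\text{ for all slots }u\}
\]
every $B_v$ contains $\theta^*$. The algorithm needs no information about the graphs or the laws of the regressors. Each threshold costs two linear programs, and for $l=1$ each message consists of two numbers.
\end{remark}

\section{Assumptions and Resolution of Network Systems}

Fix $\delta\ge0$. Each result will say which of the following conditions it uses.

\begin{itemize}
\item[C1)] $\theta^*\in\Theta=[0,1]^l$.
\item[C2)] The vectors $\phi_{i,k}$ are mutually independent, with arbitrary laws, and their array is independent of the noise array.
\item[C3)] Either $\delta=0$, or each $d_{i,k+1}$ has a conditional density bounded by $1/\delta$, given all noises at earlier times.
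\item[C4)] $\sup_{i,k}\E|d_{i,k+1}|^q<\infty$ for some $q>0$.
\item[C5)] There is an integer $D\ge1$ with $(j,k)\prec(i,k+D)$ for all $i,j,k$.
\end{itemize}

\begin{remark}\label{R2}
Condition C2) imposes no bound or moment on the regressors, and it allows any deterministic array. Dependent regressors that are independent of the noise are therefore covered by conditioning on them. Condition C5) follows from the connectivity assumptions of \cite{FCZ}. If $\E|d_u|^q\le M$ for all $u$, then the polynomial tolerances $\Delta_k=(2NM(k+1)^2/\eta)^{1/q}$ give $\Pp(\Omega)\ge1-\eta$ by Markov's inequality.
\end{remark}

For $0<\gamma\le1$, define the deterministic \emph{resolution norms} and their duals recursively in time:
\begin{equation}\label{norm}
\|x\|_{v,\gamma}=\|x\|_1+\gamma\sum_{u\prec v}\E\frac{|\phi_u^Tx|}{\max\{\|\phi_u\|^*_{u,\gamma},\delta\}},\qquad
\|\psi\|^*_{v,\gamma}=\max_{\|x\|_{v,\gamma}\le1}\psi^Tx.
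\end{equation}
Each fraction is at most $\|x\|_{u,\gamma}$, so these norms are finite. The denominator represents the accuracy with which slot $u$ can predict its own output.

If the regressors are deterministic and each is a multiple of a coordinate vector, induction gives $\|x\|_{v,1}=\sum_jZ_v^j|x^j|$, where
\begin{equation}\label{Z}
Z_v^j=1+\sum_{u\prec v}\min\{Z_u^j,\ |\phi_u^j|/\delta\}.
\end{equation}
For $\delta=0$, sorting chains by their last element shows that
\begin{equation}\label{Zch}
Z_v^j=\ch(\{u\prec v:\phi_u^j\ne0\}).
\end{equation}

Suppose now that the digraph is fixed and strongly connected. Let $\tau_{ji}$ be the distance from $j$ to $i$ for $j\neq i$, and let $\tau_{ii}=1$. Then $(j,m)\prec(i,k)$ exactly when $m\le k-\tau_{ji}$. Define $\rho$ by
\begin{equation}\label{rho}
\lambda(K(\rho))=\rho-1,\qquad K(s)=\big[s^{1-\tau_{ji}}\big]_{i,j=1}^N.
\end{equation}
For $s\ge1$ the function $\lambda(K(s))$ is continuous and nonincreasing, with values in $[1,N]$. So there is a unique solution $\rho\ge1$, and $2\le\rho\le N+1$.

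\begin{lemma}\label{L1}
Let the digraph be fixed and strongly connected.
\begin{itemize}
\item[i)] Let $0<\alpha\le1$ and $\nu>1$. If $n_v\ge1+\alpha\sum_{u\prec v}\min\{n_u,\nu^{k(u)}/\delta\}$ for all $v$, then $n_v\ge c\min\{\nu,1+\alpha(\rho-1)\}^{k(v)}$.
\item[ii)] $c\rho^{k(v)}\le\ch(\{u:u\prec v\})\le C\rho^{k(v)}$.
\item[iii)] If $\lambda_0$ is the spectral radius of the adjacency matrix without loops, then
\[
\lambda_0+2\le\rho\le\lambda_0+1+\sqrt{\lambda_0^2+1}.
\]
\end{itemize}
\end{lemma}

\emph{\textbf{Proof}}: Let $h>0$ be a Perron vector of $K(\rho)$. For $1<s\le\rho$,
\begin{equation}\label{perron}
\sum_j\sum_{m=-\infty}^{k-\tau_{ji}}h_js^m=\frac{s^k(K(s)h)_i}{s-1}\ge\frac{\rho-1}{s-1}h_is^k,
\end{equation}
with equality at $s=\rho$.

For i), take $s=\min\{\nu,1+\alpha(\rho-1)\}$ and $W_{j,m}=c_0h_js^m$. Choose $c_0>0$ so small that $\sum_j\sum_{m<0}W_{j,m}\le1$ and $c_0\max_jh_j\le1/\delta$. Then $W_u\le\nu^{k(u)}/\delta$, and (\ref{perron}) gives $W_v\le1+\alpha\sum_{u\prec v}W_u$. Hence $n_v\ge W_v$ by induction.

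The chain counts in ii) satisfy $n_v=1+\sum_{u\prec v}n_u$, so their lower bound is i) with $\alpha=1$ and $\nu=\rho$. For the upper bound, take $W_{j,m}=h_j\rho^m$, with $h$ scaled so that $\min_jh_j\ge\rho-1$. The terms of (\ref{perron}) with $j=i$ and $m<0$ sum to at least $1$. Thus $W_v\ge1+\sum_{u\prec v}W_u$, and $n_v\le W_v$.

For iii), let $J$ be the adjacency matrix, oriented as $K$ is. Entrywise,
\[
I+J\le K(\rho)\le I+\sum_{n\ge1}\rho^{1-n}J^n.
\]
The first inequality gives $\rho\ge\lambda_0+2$, so the series converges. The second gives $\rho-2\le\lambda_0\rho/(\rho-\lambda_0)$, which implies the upper bound.\hfill$\square$

\section{Optimal Accuracy of Distributed Identification}

Put
\[
p=l\log_2(8l),\qquad\gamma_l=\frac1{32(p+1)}.
\]
The first theorem needs neither excitation nor connectivity.

\begin{theorem}\label{T1}
Assume C1) and C2), and let $v=(i,k)$.
\begin{itemize}
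\item[i)] Assume C3), and let $\theta^*$ be uniform on $\Theta$, independently of the regressors and noises. For every distributed algorithm, every $\psi\ne0$ and every $t>0$,
\begin{equation}\label{lower}
\Pp\big(|\psi^T(\theta_v-\theta^*)|\le t\|\psi\|^*_{v,1}\big)\le2t.
\end{equation}
\item[ii)] For every $\theta^*\in\Theta$, the algorithm (\ref{a1})--(\ref{a3}) satisfies
\begin{equation}\label{upper}
\Big\|\mathbb{I}_\Omega\max_{\theta\in B_v}\|\theta-\theta^*\|_{v,\gamma_l}\Big\|_{L^p}\le8l+\frac{2Nk\Delta_k}{\delta}.
\end{equation}
In particular, $\|\mathbb{I}_\Omega\,\psi^T(\theta_v-\theta^*)\|_{L^p}\le(8l+2Nk\Delta_k/\delta)\|\psi\|^*_{v,\gamma_l}$.
\item[iii)] $\|\psi\|^*_{v,\gamma_l}\le\gamma_l^{-k}\|\psi\|^*_{v,1}$ for every $\psi$.
\end{itemize}
\end{theorem}

Thus, when $\delta>0$ and the tolerances are those of Remark \ref{R2}, the cutting algorithm loses at most $\log_2(1/\gamma_l)$ bits per step and a polynomial factor, in every direction and on every network. Without noise we take $\delta=\Delta_k=0$, and the right side of (\ref{upper}) is $8l$.

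The next theorem removes the gap for regressors of the form used in the examples of \cite{FCZ}. This form is no restriction when $l=1$.

\begin{theorem}\label{T2}
Let each regressor be a deterministic multiple of a coordinate vector, and let the agents know the regressors and graphs in advance.
\begin{itemize}
\item[i)] Without noise, for each $v$ and $j$, the smallest worst-case value of $|\theta_v^j-\theta^{*j}|$ over $\theta^*\in\Theta$ that a distributed algorithm can achieve is exactly $1/(2Z_v^j)$, where $Z_v^j$ is the chain count (\ref{Zch}).
\item[ii)] Let $\delta>0$ and assume C4) and C5). There is a distributed algorithm such that, for every $\theta^*\in\R^l$, almost surely
\begin{equation}\label{asup}
|\theta_{i,k}^j-\theta^{*j}|\le e^{C\sqrt k}/Z_{i,k}^j\quad\text{for all $i,j$ and all large }k.
\end{equation}
Here $C$ depends only on $N$ and $D$.
\item[iii)] Assume C3). For every distributed algorithm and almost every $\theta^*\in\Theta$, almost surely
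\begin{equation}\label{aslow}
|\theta_{i,k}^j-\theta^{*j}|\ge k^{-2}/Z_{i,k}^j\quad\text{for all $i,j$ and all large }k.
\end{equation}
\end{itemize}
\end{theorem}

The proofs rest on four lemmas.
\begin{itemize}
\item Lemma \ref{L2} counts, along lines, the cells into which an algorithm divides $\Theta$.
\item Lemma \ref{L3} shows that one random cut increases the reciprocal of an error moment by a fixed amount.
\item Lemma \ref{L4} constructs a search with one cell for each chain.
\item Lemma \ref{L5} adds two comparisons that detect a wrong search interval.
\end{itemize}

We start with the lower bound. For a convex set $P\subset\Theta$ and nonzero vectors $x,\psi$, define
\[
S_x(P)=\|x\|_2\,\mathrm{vol}_{l-1}(P|x^\perp),\qquad
\sigma(P,\psi,t)=\frac{\mathrm{vol}_{l-1}(P\cap\{\psi^T\theta=t\})}{\|\psi\|_2}.
\]
Here $P|x^\perp$ is the orthogonal projection, and $\mathrm{vol}_0$ counts points. Thus $S_x(P)$ measures the set of lines parallel to $x$ that meet $P$. We have $S_x(\Theta)=\|x\|_1$ and $\int\sigma(P,\psi,t)\,dt=\mathrm{vol}_l(P)$. Projecting a hyperplane section gives, for $\psi^Tx\ne0$,
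\begin{equation}\label{section}
|\psi^Tx|\,\sigma(P,\psi,t)=S_x(P\cap\{\psi^T\theta=t\})\le S_x(P).
\end{equation}
Measuring a tessellation by its intersections with lines is standard in integral geometry \cite{SW}. We apply it along the order $\prec$.

Fix an algorithm and the values of the regressors, noises and seed. The \emph{cells} of $v$ are the classes of parameters in $\Theta$ that produce the same bits $(z_u)_{u\prec v}$. Let $\cP_v$ be the set of these cells.

\begin{lemma}\label{L2}
The cells are convex, and any line meets at most $\ch(\{u:u\prec v\})$ cells of $v$. Under C2) and C3),
\begin{equation}\label{shadow}
\E\sum_{P\in\cP_v}S_x(P)\le\|x\|_{v,1}\quad\text{for all }x\ne0.
\end{equation}
\end{lemma}

\emph{\textbf{Proof}}: By transitivity, a pattern $(z_u)_{u\prec v}$ determines every threshold $c_u$ with $u\prec v$. A parameter produces this pattern exactly when it satisfies the corresponding linear inequalities. So the cells are convex. On a cell $P\in\cP_u$ the threshold of $u$ has a constant value $c_u(P)$.

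Take a line parallel to $x$ that meets $\Theta$, and reveal the bits of the slots $u\prec v$ in order of time. Just before $z_u$ is revealed, the segment inside $\Theta$ is divided into intervals, each inside one cell of $u$. Within a cell $P\in\cP_u$, the new bit splits at most one interval. It can do so only if $\phi_u^Tx\ne0$ and the line meets
\[
P\cap\{\phi_u^T\theta=c_u(P)-d_u\}.
\]
Hence the numbers $n_v$ of cells on the line satisfy $n_v\le1+\sum_{u\prec v}n_u$, which gives the bound by the chain count.

Integrating the more precise count over all lines parallel to $x$, and using (\ref{section}), we obtain
\begin{equation}\label{count}
\sum_{P\in\cP_v}S_x(P)\le\|x\|_1+\sum_{u\prec v}a_u|\phi_u^Tx|,\qquad
a_u=\sum_{P\in\cP_u}\sigma(P,\phi_u,c_u(P)-d_u),
\end{equation}
where $a_u=0$ if $\phi_u=0$.

Assume (\ref{shadow}) at all earlier times, and condition on $\phi_u\ne0$. Choose $x'$ with $\|x'\|_{u,1}=1$ and $\phi_u^Tx'=\|\phi_u\|^*_{u,1}$. The partition $\cP_u$ is independent of $\phi_u$. So (\ref{section}) and the induction hypothesis, applied to $x'$, give
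\[
\E[a_u\mid\phi_u]\le1/\|\phi_u\|^*_{u,1}.
\]
If $\delta>0$, we may instead integrate first over $d_u$, given the regressors, the seed and the earlier noises. By C3) the result is at most $\sum_P\mathrm{vol}_l(P)/\delta=1/\delta$. Therefore $\E[a_u\mid\phi_u]\le1/\max\{\|\phi_u\|^*_{u,1},\delta\}$. Taking expectations in (\ref{count}) completes the induction.\hfill$\square$

\begin{lemma}\label{L3}
Let $0\le X'\le X$ and $R\ge0$ be bounded random variables. Suppose that $X$ and $R$ are $\cF$-measurable, that $R>0$ on $\{X>0\}$, and that $\|R\|_{L^p}\le M$. If a constant $g\ge0$ satisfies
\[
\Pp(X'\le t\mid\cF)\ge gt/R\quad\text{for }0<t<X,
\]
then
\[
\frac1{\|X'\|_{L^p}}\ge\frac1{\|X\|_{L^p}}+\frac g{(p+1)M}.
\]
\end{lemma}

\emph{\textbf{Proof}}: We may assume $s=\|X\|_{L^p}>0$. Integrating the conditional tail of $X'$ gives
\[
\E X'^p\le s^p-\frac{pg}{p+1}\,\E\frac{X^{p+1}}R.
\]
By H\"older's inequality, $s^p\le(\E[X^{p+1}/R])^{p/(p+1)}(\E R^p)^{1/(p+1)}$, so $\E[X^{p+1}/R]\ge s^{p+1}/M$. With $\alpha=g/((p+1)M)$ it follows that
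\[
\E X'^p\le s^p(1-p\alpha s)\le s^p(1+\alpha s)^{-p}.
\]
This is the claim.\hfill$\square$

The next two lemmas concern a scalar $\theta$. Call the answer to a comparison of $\theta$ with a point $t$ \emph{$\varepsilon$-correct} if it is right whenever $|\theta-t|>\varepsilon$.

\begin{lemma}\label{L4}
Let $\cA$ be a finite set of slots and $n=\ch(\cA)$. One can give each $u\in\cA$ a comparison point, depending only on the answers at its predecessors in $\cA$, with the following property. The answers determine a number $\hat\theta\in[0,1]$. If $\theta\in[0,1]$ and all answers are $\varepsilon$-correct with $\varepsilon<1/(2n)$, then $|\hat\theta-\theta|\le1/(2n)+\varepsilon$.
\end{lemma}

\emph{\textbf{Proof}}: We construct disjoint finite sets $Q_u\subset(0,1)$ in order of time. The points of the sets $Q_w$, with $w\in\cA$ and $w\prec u$, divide $[0,1]$ into intervals. Form $Q_u$ by choosing one interior point in each interval, different from all points chosen so far. Slot $u$ compares $\theta$ with the point of $Q_u$ in the interval that contains $\theta$.

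To justify this rule, suppose first that the answers are exact. We claim that, for every $\cA'\subset\cA$ closed under taking predecessors in $\cA$, the answers in $\cA'$ identify the interval containing $\theta$ in the partition by $\bigcup_{u\in\cA'}Q_u$. Remove a maximal element $u$ of $\cA'$ and argue by induction. The remaining answers identify an interval that lies inside a single interval of the partition used by $u$. The only point of $Q_u$ it can contain is the one that $u$ tests. This proves the claim. Applied to the predecessors of a slot, it shows that the slot has the information it needs.

By construction $|Q_u|=1+\sum_{w\in\cA,\,w\prec u}|Q_w|$. So $|Q_u|$ is the number of chains in $\cA$ with last element $u$, and there are $n-1$ points altogether. Only their order matters. After an increasing homeomorphism of $[0,1]$, they are $1/n,\dots,(n-1)/n$. Let $\hat\theta$ be the midpoint of the interval identified by all the answers. For answers that fit no parameter, set the comparison point or $\hat\theta$ equal to $1/2$.

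Now let the answers be $\varepsilon$-correct. At most one grid point $t$ is within $\varepsilon$ of $\theta$. If no such point is tested, the run is exact. Otherwise $t$ is tested only once, since it belongs to only one set $Q_u$. Every other grid point is answered correctly for both intervals adjacent to $t$. The run is therefore the exact run for a parameter in one of these two intervals, and $|\hat\theta-\theta|\le1/(2n)+\varepsilon$.\hfill$\square$

A \emph{round} with center $m$ and radius $r$ on a set $\cA$ of at least two slots is the following procedure. Two fixed slots compare $\theta$ with $m-2r$ and $m+2r$. The round \emph{passes} if they report that $\theta$ lies between these points, and \emph{fails} otherwise. The other slots run the search of Lemma \ref{L4} on $[m-3r,m+3r]$ and return a point $m^+$ of this interval. Let $n$ be the chain count of these other slots. Such range tests come from zooming quantizers \cite{BL,KPRS}, and they play a role similar to that of the expanding truncations in \cite{FCZ}.

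\begin{lemma}\label{L5}
We have $\ch(\cA)/4\le n\le\ch(\cA)$. Suppose that all answers are $\varepsilon$-correct.
\begin{itemize}
\item[i)] If the round passes, then $|\theta-m|\le2r+\varepsilon$.
\item[ii)] If $\varepsilon<r/n$ and the round passes, then $|\theta-m^+|\le4r/n$.
\item[iii)] If $\varepsilon<r/n$ and the round fails, then $|\theta-m|>r$.
\end{itemize}
\end{lemma}

\emph{\textbf{Proof}}: Deleting the two fixed slots from a chain is an at most four-to-one map, which gives the bound on $n$. Part i) follows from the definition. In ii), it shows that $\theta$ lies in the search interval, so Lemma \ref{L4} bounds the error by $3r/n+\varepsilon$. In iii), failure implies $|\theta-m|\ge2r-\varepsilon>r$.\hfill$\square$

\emph{\textbf{Proof of Theorem \ref{T1}}}: For i), choose $x$ with $\|x\|_{v,1}=1$ and $\psi^Tx=\|\psi\|^*_{v,1}$. The estimate is constant on each cell $P$ of $v$. By (\ref{section}), the part of $P$ on which the event in (\ref{lower}) occurs has volume at most $2tS_x(P)$. Summing over the cells and applying Lemma \ref{L2} proves (\ref{lower}).

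For iii), induction in (\ref{norm}) gives $\|x\|_{v,\gamma}\ge\gamma^{k}\|x\|_{v,1}$. Indeed, by the induction hypothesis, each denominator for $\gamma$ is at most $\gamma^{-(k-1)}$ times the corresponding denominator for $1$. Passing to dual norms gives the claim.

It remains to prove ii). Condition on a noise array in $\Omega$. Fix a horizon $k_0$ and put
\[
\gamma=\gamma_l,\qquad\Delta=\Delta_{k_0},\qquad L=4l+Nk_0\Delta/\delta.
\]
We may assume $L<\infty$. Drop $\gamma$ from the notation for the norms, and write
\[
s_u=\max\{\|\phi_u\|^*_u,\delta\},\qquad R_u=\max_{\theta\in B_u}\|\theta-\theta^*\|_u.
\]
We show by induction on time that $\|R_v\|_{L^p}\le2L$ whenever $k(v)\le k_0$. Taking $k_0=k$ then gives (\ref{upper}).

\emph{Step 1: covering the directions.} Let $f_1,\dots,f_l$ be an Auerbach basis for $\|\cdot\|_v$ (Lemma \ref{LA}). In these coordinates the unit sphere lies in $[-1,1]^l$. Divide this cube into $(8l)^l$ closed boxes of side $1/(4l)$. For a nonempty intersection $\Gamma$ of a box with the sphere, and a compact convex set $B\ni\theta^*$, put
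\[
t(\Gamma,B)=\max\{t\ge0:\theta^*+tx\in B\text{ for some }x\in\Gamma\}.
\]
Then $R_v=\max_\Gamma t(\Gamma,B_v)$. Fix $\Gamma$ and $x_0\in\Gamma$, and define
\[
m_0=\Big(\|x_0\|_1-\frac1{4l}\sum_j\|f_j\|_1\Big)_+,\qquad
m_u=\Big(|\phi_u^Tx_0|-\frac1{4l}\sum_j|\phi_u^Tf_j|\Big)_+.
\]
For $x\in\Gamma$ we have $\|x\|_1\ge m_0$ and $|\phi_u^Tx|\ge m_u$. If $m_u>0$, the sign of $\phi_u^Tx$ is constant on $\Gamma$. Since $\|x_0\|_v=\|f_j\|_v=1$, the definition (\ref{norm}) gives
\[
m_0+\gamma\sum_{u\prec v}\E[m_u/s_u]\ge3/4.
\]
If $m_0\ge1/4$, then $t(\Gamma,B_v)\le4l\le L$, because $\Theta$ has diameter $l$ in $\|\cdot\|_1$. This always happens when $k(v)=0$.

Suppose instead that $m_0<1/4$. Put $m_u'=m_u\mathbb{I}_{[Lm_u\ge2\Delta]}$ and $g_u=\E[m_u'/s_u]$. There are at most $Nk_0$ slots $u\prec v$. Replacing $m_u$ by $m_u'$ therefore lowers the left side of the last display by at most $2\gamma Nk_0\Delta/(L\delta)\le1/4$. Hence
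\begin{equation}\label{gsum}
\sum_{u\prec v}g_u\ge\frac1{4\gamma}.
\end{equation}

\emph{Step 2: one cut.} List the slots preceding $v$ as $u_1,\dots,u_n$ in order of time. Put
\[
B^{(j)}=\Theta\cap H_{u_1}\cap\dots\cap H_{u_j},\qquad X_j=\big(t(\Gamma,B^{(j)})-L\big)_+.
\]
Let $\cF_j$ be generated by the regressors and uniform variables of $u_1,\dots,u_j$. Consider $u=u_j$. All its predecessors occur earlier in the list. Hence $B^{(j-1)}\subset B_u$, and $X_{j-1}$ and $B_u$ are $\cF_{j-1}$-measurable. The pair $(\phi_u,U_u)$ is independent of $\cF_{j-1}$.

Condition on $\cF_{j-1}$ and $\phi_u$, and suppose that $X_{j-1}>0$ and $m_u'>0$. Assume $\phi_u^Tx>0$ on $\Gamma$; the other sign is symmetric. The variable $c_u-\phi_u^T\theta^*$ is uniform on an interval that contains $[0,(L+X_{j-1})m_u]$ and has length at most $2R_us_u$. For $0<t<X_{j-1}$, consider the event
\[
\Delta<c_u-\phi_u^T\theta^*<(L+t)m_u-\Delta.
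\]
On this event $z_u=1$, and every $\theta\in H_u$ has $\phi_u^T(\theta-\theta^*)<(L+t)m_u$. Thus $X_j\le t$. The displayed interval has length at least $tm_u$, since $Lm_u\ge2\Delta$. Averaging over $\phi_u$ gives
\[
\Pp(X_j\le t\mid\cF_{j-1})\ge\frac{g_ut}{2R_u},\qquad0<t<X_{j-1}.
\]

\emph{Step 3: adding the cuts.} By the induction hypothesis, $\|2R_u\|_{L^p}\le4L$. Apply Lemma \ref{L3} for $j=1,\dots,n$ and use (\ref{gsum}):
\[
\|X_n\|_{L^p}\le\frac{4L(p+1)}{\sum_{u\prec v}g_u}\le16L(p+1)\gamma=\frac L2.
\]
So $\|(t(\Gamma,B_v)-L)_+\|_{L^p}\le L/2$ for every $\Gamma$. There are at most $(8l)^l=2^p$ sets $\Gamma$. Bounding the maximum of the $p$-th powers by their sum gives $\|R_v\|_{L^p}\le L+2\cdot L/2=2L$.\hfill$\square$

\emph{\textbf{Proof of Theorem \ref{T2}}}: We have $\|\mathbf{e}_j\|^*_{v,1}=1/Z_v^j$. So (\ref{lower}) gives the lower bound in i). With $t=k^{-2}$, it also gives iii), by the Borel--Cantelli lemma and Fubini's theorem.

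For the upper bounds, each slot serves at most one coordinate, so we may take $l=1$ and drop $j$. If $\phi_u\ne0$, the threshold $\phi_ut$ compares $\theta^*$ with $t$, and the answer is $|d_u/\phi_u|$-correct. Part i) now follows from Lemma \ref{L4} with $\varepsilon=0$ and $\cA=\{u\prec v:\phi_u\ne0\}$.

For ii), put
\[
t_u=\min\{Z_u,|\phi_u|/\delta\},\qquad Y(k)=1+\sum_{k(u)<k}t_u.
\]
Then $Z_{i,k}\le Y(k)$ and $Y(k+1)\le(N+1)Y(k)$. Divide time into blocks by $k_1=0$ and $k_{b+1}=k_b+b+D$. Write $Y_b=Y(k_b)$ and
\[
\cA_b=\{u:k_b\le k(u)<k_b+b,\ |\phi_u|/\delta\ge Y_b/(Nb)\}.
\]
A chain has at most one slot at each time, so $\ch(\cA_b)\le(N+1)^b$.

The slots in this time range that are outside $\cA_b$ contribute at most $Y_b$ to $Y(k_b+b)$. Hence, for $u\in\cA_b$,
\[
t_u\le2Y_b+\sum_{w\in\cA_b,\,w\prec u}t_w.
\]
By induction, $t_u$ is at most $2Y_b$ times the number of chains in $\cA_b$ ending at $u$. It follows that
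\begin{equation}\label{Ygrowth}
Y_{b+1}\le C_1Y_b\,\ch(\cA_b),\qquad C_1=2(N+1)^D.
\end{equation}

The agents keep a common center $m_b$ and radius $r_b$, and use $m_b$ as their estimate during block $b$. Put $\underline r_b=(2N+2)^b/Y_b$, $m_1=0$ and $r_1=\underline r_1$. If $|\cA_b|\ge2$, they run a round on $\cA_b$; write $n_b$ for its number $n$. They then set
\[
(m_{b+1},\tilde r_b)=\begin{cases}
(m^+,\,4r_b/n_b)&\text{if the round passes},\\
(m_b,\,2r_b)&\text{if the round fails},\\
(m_b,\,r_b)&\text{if }|\cA_b|\le1,
\end{cases}
\qquad r_{b+1}=\max\{\tilde r_b,\underline r_{b+1}\}.
\]
By C5), every agent has all the answers by time $k_{b+1}$.

By C4) and the Borel--Cantelli lemma, almost surely, for all large $b$ and all $u\in\cA_b$,
\[
|d_u/\phi_u|\le\frac{Nb|d_u|}{\delta Y_b}<\frac{2^b}{Y_b}\le\frac{r_b}{(N+1)^b}.
\]
So parts ii) and iii) of Lemma \ref{L5} apply to all late rounds.

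If there are only finitely many rounds, then $m_b$ is eventually constant, and $Y_b=O((2C_1)^b)$ by (\ref{Ygrowth}). Otherwise some late round passes, because failures double the radius and leave the center fixed. After this pass $|\theta^*-m_b|\le r_b$. By Lemma \ref{L5} this inequality persists and no further round fails. From then on $\tilde r_b\le16r_b/\ch(\cA_b)$ in every block, so
\[
r_{b+1}Y_{b+1}\le\max\{16C_1r_bY_b,\ (2N+2)^{b+1}\}.
\]
In both cases $|\theta^*-m_b|Y_b=O((16C_1)^b)$ almost surely. For $k$ in block $b$ we have $Z_{i,k}\le(N+1)^{b+D}Y_b$ and $b\le1+\sqrt{2k}$. This proves (\ref{asup}).\hfill$\square$

On a fixed graph, the two theorems give explicit rates.

\begin{corollary}\label{Cor1}
Let the digraph be fixed and strongly connected, and assume C1)--C4) with $\delta>0$. Let $\phi_{i,k}=\nu^k\zeta_{i,k}$, where $\nu>1$, $\|\zeta_{i,k}\|_\infty\le1$, and $\E|\zeta_{i,k}^Tx|\ge\kappa\|x\|_1$ for some $\kappa>0$ and all $i,k,x$. For every distributed algorithm and almost every $\theta^*$,
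\[
\liminf_{k\to\infty}\|\theta_{i,k}-\theta^*\|_1^{1/k}\ge\frac1{\min\{\nu,\rho\}}\quad\text{a.s.}
\]
For every $\theta^*$, the cutting algorithm with polynomially growing tolerances satisfies
\[
\limsup_{k\to\infty}\|\theta_{i,k}-\theta^*\|_1^{1/k}\le\frac1{\min\{\nu,\,1+\kappa\gamma_l(\rho-1)\}}\quad\text{a.s. on }\Omega.
\]
If $l=1$ and $\phi_{i,k}=\nu^k$, the algorithm of Theorem \ref{T2} attains the rate $1/\min\{\nu,\rho\}$ almost surely.
\end{corollary}

\emph{\textbf{Proof}}: For $\gamma=1$, the term of $u$ in (\ref{norm}) is at most $\min\{\|x\|_{u,1},\nu^{k(u)}\|x\|_1/\delta\}$. Lemma \ref{L1} ii) then gives $\|x\|_{v,1}\le C\min\{\nu,\rho\}^{k(v)}\|x\|_1$.

Next let $n_v=\min_{x\ne0}\|x\|_{v,\gamma_l}/\|x\|_1$. Since $\|\phi_u\|^*_{u,\gamma_l}\le\nu^{k(u)}/n_u$, these numbers satisfy the hypothesis of Lemma \ref{L1} i) with $\alpha=\kappa\gamma_l$. The first two claims follow from Theorem \ref{T1}, Markov's inequality and the Borel--Cantelli lemma. For the last claim, apply Lemma \ref{L1} i) with $\alpha=1$ to (\ref{Z}) and use (\ref{asup}).\hfill$\square$

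\begin{remark}
The weight in Theorem \ref{T1} ii) must decay at least polynomially in $l$, whatever the algorithm. Take one agent, no noise, $\delta=0$, and regressors uniform on the Euclidean unit sphere. H\"older's inequality, with the second and fourth moments, gives $\E|\phi^Tx|\ge\|x\|_2/\sqrt{3l}$. Hence $\|x\|_{(1,k),\gamma}\ge(1+\gamma/\sqrt{3l})^k\|x\|_2$. Given the regressors and the seed, an estimate takes at most $2^k$ values, so its mean Euclidean error for uniform $\theta^*$ is at least $c2^{-k/l}\ge c(1+1/l)^{-k}$. A bounded mean error in $\|\cdot\|_{(1,k),\gamma}$ therefore requires $\gamma\le\sqrt{3/l}$.
\end{remark}

\section{Distributed Tracking of Unstable Systems}

Let the digraph be fixed and strongly connected, so that C5) holds. Consider
\begin{equation}\label{track}
x_{k+1}=ax_k+w_{k+1},\qquad y_{i,k+1}=x_k+d_{i,k+1},
\end{equation}
with $a\in\R$ known and with the sensors of (\ref{model}). Agent $i$ forms an estimate $\hat x_{i,k}$ from the seed and the bits of the slots preceding $(i,k)$.

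\begin{theorem}\label{T3}
Let $\rho$ be given by (\ref{rho}).
\begin{itemize}
\item[i)] Suppose $|a|<\rho$. Let $x_0$, $w_k$ and $d_{i,k}$ have uniformly bounded $q$-th moments, with arbitrary dependence. For each $0<\beta<q$ there is a distributed algorithm with
\[
\sup_{i,k}\E|\hat x_{i,k}-x_k|^\beta<\infty.
\]
\item[ii)] Suppose $|a|>\rho$. Let $x_0$ have a density and be independent of the noises. For every distributed algorithm and every $i$, $|\hat x_{i,k}-x_k|\to\infty$ in probability.
\end{itemize}
\end{theorem}

\emph{\textbf{Proof}}: For ii), fix the noises and the seed. Then $x_k$ is $a^kx_0$ plus a constant. The line count in Lemma \ref{L2} did not use the boundedness of $\Theta$. Together with Lemma \ref{L1} ii), it shows that $\hat x_{i,k}$ takes at most $C\rho^k$ values as $x_0$ ranges over $\R$. The initial states with $|\hat x_{i,k}-x_k|\le t$ thus form a set of length at most $2tC(\rho/|a|)^k$. Since $x_0$ has a density, the probability of this set tends to zero, uniformly in the fixed quantities.

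For i), the zero estimate suffices if $|a|<1$. Let $|a|\ge1$, and use blocks of length $T+D$. In each block the agents run a round on all slots of the first $T$ steps. Put $\Lambda=|a|^{T+D}$. By Lemmas \ref{L1} and \ref{L5}, we can fix $T\ge2$ such that the round has $n\ge10\Lambda$.

The unknown $\theta$ of a round is the state at the start of the block. At step $t$ of the block, the threshold $a^ts$ compares $\theta$ with $s$. Let $\varepsilon$ be the sum of the absolute values of all noises entering during the block. All answers are $\varepsilon$-correct, and the state at the end of the block is within $\Lambda\varepsilon$ of $a^{T+D}\theta$.

Define $\eta>0$ by $\beta(1+\eta)=q$, and choose $M\ge1$ with $M^\eta\ge2(2\Lambda)^{1+\eta}$. Start from $(m,r)=(0,1)$. At the end of each block, set
\[
(m',r')=\begin{cases}
(a^{T+D}m^+,\ \max\{1,r/2\})&\text{after a pass},\\
(a^{T+D}m,\ Mr)&\text{after a failure}.
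\end{cases}
\]
Put $X=|\theta-m|$ and
\[
V=\begin{cases}r&\text{if }X\le r,\\ 2MX^{1+\eta}r^{-\eta}&\text{if }X>r.\end{cases}
\]
Then $V\ge\max\{X,r\}$. Primes denote values at the next block. There are three cases.

\emph{Case 1: the round passes and $\varepsilon<r/n$.} Lemma \ref{L5} gives $X'\le5\Lambda r/n\le r/2\le r'$. Thus $V'=r'\le\max\{1,V/2\}$.

\emph{Case 2: the round fails and $\varepsilon<\max\{X,r\}/n$.} Lemma \ref{L5} iii) excludes $X\le r$. Hence $V\ge2Mr$ and $X'\le2\Lambda X$. It follows that
\[
V'\le\max\{Mr,\ (2\Lambda)^{1+\eta}M^{-\eta}V\}\le V/2.
\]

\emph{Case 3: all other outcomes.} Here $r\le n\varepsilon$ and $X\le3n\varepsilon$, where after a pass we use Lemma \ref{L5} i). Also $X'\le\Lambda(X+3r+\varepsilon)$ and $1\le r'\le Mr$. Hence $V'\le C(1+\varepsilon)^{1+\eta}$.

In every case
\[
V'^\beta\le2^{-\beta}V^\beta+C(1+\varepsilon)^q.
\]
Initially $V^\beta\le C(1+|x_0|)^q$. So $\E V^\beta$ is bounded over all blocks. At step $t$ of a block the agents use the estimate $a^tm$, whose error is at most $\Lambda(V+\varepsilon)$.\hfill$\square$

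For general linear systems, Theorem \ref{T1} gives a necessary condition and a sufficient condition in terms of the same recursion.

\begin{corollary}\label{Cor2}
Replace (\ref{track}) by $x_{k+1}=Ax_k+w_{k+1}$ and $y_{i,k+1}=C_ix_k+d_{i,k+1}$, where $x_0\in\Theta$ and the matrix $A$ and the rows $C_i$ are known. Form the norms (\ref{norm}) with $\phi_{i,k}=(C_iA^k)^T$ and $\delta=0$, and put
\[
G_k(\gamma)=\max\{\|A^kx\|_\infty:\|x\|_{(1,k),\gamma}\le1\}.
\]
\begin{itemize}
\item[i)] If $x_0$ is uniform on $\Theta$ and independent of the noises, every distributed algorithm has $\E\|\hat x_{1,k}-x_k\|_\infty\ge G_k(1)/4$.
\item[ii)] If $\inf_kG_k(\gamma_l)=0$ and the noises are bounded by a known constant, some distributed algorithm has bounded mean square error at every agent.
\end{itemize}
\end{corollary}

\emph{\textbf{Proof}}: Given the noises, the system is (\ref{model}) with $\theta^*=x_0$. The number $G_k(1)$ is the largest dual norm of a row of $A^k$. Integrating (\ref{lower}) for this row gives i).

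For ii), choose $k_0\ge1$ with $16l\|A^D\|_\infty G_{k_0}(\gamma_l)\le1/2$, and use blocks of length $k_0+D$. Suppose that at the start of a block all agents know that the state is $m+r\theta^*$ for some $\theta^*\in\Theta$, where $r\ge1$. Subtract the known contribution of $m$ from the outputs and divide by $r$. The first $k_0$ steps then have the form (\ref{model}), with noise bounded by $\Delta/r$ for a known constant $\Delta$. Run the cutting algorithm with this tolerance and fresh uniform variables.

Only finitely many deterministic regressors are involved, so the norms up to time $k_0$ do not change if $\delta=0$ is replaced by a small $\delta>0$. Condition on $x_0$, all noises and the earlier blocks. By (\ref{upper}), the radius $R=\max_{\theta\in B_{1,k_0}}\|\theta-\theta^*\|_{(1,k_0),\gamma_l}$ has $L^2$ norm at most $8l+C/r$. After $D$ more steps all agents know $B_{1,k_0}$. They can then enclose the state in a common cube of side $r'$, where
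\[
1\le r'\le2\|A^D\|_\infty G_{k_0}(\gamma_l)\,rR+C.
\]
Hence $\|r'\|_{L^2}\le\|r\|_{L^2}/2+C$. The sides are therefore bounded in mean square, and so are the errors of the estimates $A^tm$ within the blocks.\hfill$\square$

\section{Numerical Examples}

Consider first three agents on a directed ring, with a scalar coefficient, nonzero regressors and no noise. The counts (\ref{Zch}) at times $0,1,2,3,4$ are $1,3,10,33,109$, and $\rho=(3+\sqrt{13})/2$. The minimax error of an agent after four steps is thus $1/218$. On the complete graph with three agents it is $1/512$.

For a vertex-transitive graph, $\lambda(K(s))$ is the common row sum of $K(s)$. This gives $\rho=N+1$ for the complete graph. As $N\to\infty$, $\rho$ increases to $2+\sqrt2$ on directed rings and to $(5+\sqrt{17})/2$ on undirected rings. For a star, (\ref{rho}) becomes
\[
(\rho-2)\Big(\rho-2-\frac{N-2}{\rho}\Big)=N-1,
\]
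so that $\rho\sim\sqrt{2N}$. Table \ref{tab} lists some values.

\begin{table}[htbp]
\caption{The limit $\rho$ for $N=100$ agents, computed from (\ref{rho})}\label{tab}
\centering
\begin{tabular}{c|c|c|c|c}
\hline
Directed ring & Undirected ring & $10\times10$ torus & Star & Complete graph\\ \hline
$3.41$ & $4.56$ & $7.36$ & $15.58$ & $101$\\ \hline
\end{tabular}
\end{table}

All five networks produce 100 bits per step, and every bit reaches every agent after a bounded delay. Their limits differ because of what the agents know when they place their thresholds. For instance, five fully connected sensors can track (\ref{track}) with $a=5$, whereas no ring can, however many sensors it has.

\section{Concluding Remarks}

With unbounded signals, the accuracy of a binary sensor network is limited by the causal order of its measurements. For a scalar unknown, with graphs and regressors known in advance, the limit is a count of chains, truncated by the noise. On a fixed strongly connected graph, the growth rate of the chain count is also the critical pole for tracking. For a vector unknown, the resolution norm bounds every algorithm, and uniform random cuts come within a number of bits per step that depends only on the dimension.

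Three questions are left open: tracking at the boundary $|a|=\rho$, the exact rate for general vector regressors, and the exact scalar rate when future graphs are not known to the agents.

\section*{Appendix}

The proof of Theorem \ref{T1} uses the following classical result.

\begin{lemma}[Auerbach; see \cite{LT}]\label{LA}
For every norm $\|\cdot\|$ on $\R^l$ there is a basis $f_1,\dots,f_l$ such that $\|f_j\|=1$ for all $j$ and $\max_j|t_j|\le\|\sum_jt_jf_j\|$ for all real $t_1,\dots,t_l$.
\end{lemma}

\end{document}
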